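\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\setlist[enumerate]{label=\textit{(\roman*)},ref=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{dfn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\R^d}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\theta}{\vartheta}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Per}{Per}

\title[Hilbert's fourth problem for nonlocal perimeters]{Hilbert's fourth problem for nonlocal perimeters: a~solution~\emph{via}~chains}
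\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Pagliari proved that halfspaces minimise every nonlocal perimeter with a translation invariant kernel. We ask which kernels $K(x,y)$ have this property. For measurable kernels that are locally comparable with a translation invariant one, up to an integrable error, the answer is complete: halfspaces are minimisers if and only if the perimeter of a set counts, on average, how often a sequence of collinear points jumps across its boundary. This is also equivalent to monotonicity on convex sets. As applications, we prove that all halfspaces are minimisers in nilpotent groups of step two, and that normed and hyperbolic spaces are the only complete projective metrics in which halfspaces minimise every radial energy. Finally, we identify the local $\Gamma$-limits of these perimeters.
\end{abstract}

\maketitle

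\section{Introduction}
Let $d\ge2$ and let $D\subset\Rd$ be a nonempty open convex set, possibly the whole space. This note concerns the functional
\begin{align*}
J_K(u;\Omega)&\coloneqq\frac12\int_\Omega\int_\Omega K(x,y)|u(y)-u(x)|\de y\de x\\
&\quad+\int_\Omega\int_{D\setminus\Omega}K(x,y)|u(y)-u(x)|\de y\de x,
\end{align*}
where $\Omega\subset D$ and $K$ is a nonnegative symmetric kernel. We write $\Per_K(E)\coloneqq J_K(\chi_E;D)$. The choice $K=|y-x|^{-d-s}$, $s\in(0,1)$, gives the fractional perimeter of Caffarelli, Roquejoffre, and Savin \cite{CRS}.

We call $K$ \emph{projective} if
\[
J_K(\chi_H;\Omega)\le J_K(v;\Omega)
\]
for every halfspace $H$, every open $\Omega\Subset D$, and every measurable $v\colon D\to[0,1]$ that equals $\chi_H$ a.e.\ outside $\Omega$. Pagliari \cite{P} showed that kernels on $\Rd$ which depend only on $y-x$ are projective, by using $\sign((y-x)\cdot\hat n)$ as a calibration; Cabr\'e \cite{C} independently found calibrations of this kind. The method was later extended to vertical halfspaces in Carnot groups \cite{CDPP}, and to general nonlocal energies for which a field of extremals is given \cite{CEF}. These works provide sufficient conditions for minimality. We address the inverse question: \emph{which kernels are projective?}

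The local counterpart is a classical topic. In the plane it is Hilbert's fourth problem, which asks for the metrics whose geodesics are straight lines \cite{Bu,Pog}. In any dimension, the smooth even integrands for which all hyperplanes are extremal are those that satisfy a Crofton formula with a smooth, possibly \emph{signed}, measure on lines; see \cite[Theorem 5.6]{AB} and \cite{GS,AF}. To our knowledge, the nonlocal problem has not been considered. We shall see that lines are replaced by discrete sets, and that the measure is always positive.

A \emph{chain} is a sequence $z=(z_i)_{i\in\Z}$ in $D$ that lies on a line, is strictly monotone along it, and has finitely many terms in each compact subset of $D$. Our main result holds for \emph{tame} kernels, defined in Subsection \ref{sec:setup}. They include the kernels of \cite{P}, all locally integrable kernels, and $a(x,y)|y-x|^{-d-s}$ with $a$ symmetric, measurable, and bounded between positive constants.

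\begin{thm}\label{stm:main}
For a tame kernel $K$, the following are equivalent.
\begin{enumerate}
\item\label{it:proj} $K$ is projective.
\item\label{it:mon} $\Per_K(E)\le\Per_K(F)$ for all compact convex sets $E\subset F\subset D$.
\item\label{it:bal} $K$ is balanced: in the weak sense of Definition \ref{stm:bal},
\[
\int_0^\infty\big(K(x,x+t\theta)-K(x,x-t\theta)\big)t^{d-1}\de t=0\qquad\text{for }x\in D,\ \theta\in\Sd .
\]
\item\label{it:chain} There is a positive Borel measure $\Pi$ on the set of chains such that
\begin{equation}\label{eq:chain}
\int_D\int_D F(x,y)K(x,y)\de y\de x=\int\sum_{i\in\Z}F(z_i,z_{i+1})\de\Pi(z)
\end{equation}
for all Borel $F\ge0$.
\end{enumerate}
If they hold and $K>0$ a.e., each halfspace is the only minimiser with its exterior datum.
\end{thm}

Thus $2\Per_K(E)$ is the integral of the number of steps of a chain that have exactly one end in $E$. For translation invariant kernels, \ref{it:mon} was deduced from the minimality of halfspaces by Giannetti and Stefani \cite{GiS}; a converse for local weighted perimeters is in \cite{SS}. Tameness is used only to pass from \ref{it:bal} to \ref{it:chain}, and it cannot be omitted there (Remark \ref{stm:gap}).

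Projective kernels may be far from translation invariant. For instance, in step two the result of \cite{CDPP} extends from vertical halfspaces to all of them, even when the boundary has characteristic points.

\begin{cor}\label{stm:nil}
Let $(\Rd,*)$ be a nilpotent Lie group of step two in exponential coordinates. Let $k\ge0$ be even, with $\int\min\{1,|z|\}k(z)\de z<+\infty$. Then $K(x,y)=k(x^{-1}*y)$ is projective. If $k>0$ a.e., halfspaces are the only minimisers with their exterior data.
\end{cor}

Next, we determine the solutions of Hilbert's original problem to which Pagliari's theorem carries over. A \emph{complete projective metric} is a continuous distance $\rho$ on $D$ that has compact closed balls and satisfies $\rho(x,z)=\rho(x,y)+\rho(y,z)$ whenever $y\in[x,z]$. We assume no differentiability.

\begin{thm}\label{stm:rigid}
Let $\rho$ be a complete projective metric and let $w\colon D\to(0,+\infty)$ be continuous. The following are equivalent.
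\begin{enumerate}
\item\label{it:all} Every kernel of the form $k(\rho(x,y))w(x)w(y)$ is projective.
\item\label{it:balls} For every $r>0$, the kernel $\chi_{\{\rho<r\}}(x,y)w(x)w(y)$ is projective.
\item\label{it:model} Either $D=\Rd$, $\rho$ comes from a norm, and $w$ is constant; or $D$ is bounded by an ellipsoid or an elliptic paraboloid, and $\rho$ and $w\de x$ are constant multiples of the hyperbolic distance and volume of this Klein model.
\end{enumerate}
\end{thm}

This differs from the local theory, where hyperplanes are extremal for the Holmes--Thompson area of \emph{every} smooth projective Finsler metric \cite{AB}. Related characterisations assume that metric spheres are centrally symmetric \cite{TK} or that point reflections are isometries \cite{Ku}. Here the only information is that point reflections preserve some measure.

After fixing the notation, we prove Theorem \ref{stm:main} and Corollary \ref{stm:nil} in Section \ref{sec:chains}, and Theorem \ref{stm:rigid} in Section \ref{sec:rigid}. In Section \ref{sec:gamma} we extend the $\Gamma$-convergence theorem of \cite{P} to projective kernels, which may oscillate arbitrarily.

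\subsection{Set-up and notations}\label{sec:setup}
A \emph{kernel} is a symmetric Borel function $K\colon D\times D\to[0,+\infty)$, extended by zero outside $D\times D$, such that
\begin{equation}\label{eq:summ}
\int_U\int_D(1\wedge|y-x|)K(x,y)\de y\de x<+\infty\qquad\text{for all open }U\Subset D.
\end{equation}
Here $\wedge$ denotes the minimum. The kernel is \emph{tame} if for every open $U\Subset D$ there are a Borel function $\bar K\ge0$, a constant $\Lambda\ge1$, and a nonnegative $G\in L^1(U\times U)$ with
\begin{equation}\label{eq:tame}
\bar K(y-x)-G(x,y)\le K(x,y)\le\Lambda\bar K(y-x)+G(x,y)\qquad\text{in }U\times U.
\end{equation}

A \emph{bond} is an ordered pair $e=(x,y)$ of distinct points of $D$. On the set $\E$ of bonds we put the measure $\mu\coloneqq K\de x\de y$. We set
\[
\theta\coloneqq\frac{y-x}{|y-x|},\qquad e^-\coloneqq(x,\theta),\qquad e^+\coloneqq(y,\theta),\qquad\Delta\phi(e)\coloneqq\phi(e^+)-\phi(e^-)
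\]
for functions $\phi$ on $D\times\Sd$, and in particular for functions on $D$. By polar coordinates, the preimage of a null set under $e\mapsto e^\pm$ is null. If $\E_\Omega$ is the set of bonds with at least one end in $\Omega$, then
\begin{equation}\label{eq:coarea}
J_K(u;\Omega)=\frac12\int_{\E_\Omega}|\Delta u|\de\mu=\int_\R J_K(\chi_{\{u>t\}};\Omega)\de t .
\end{equation}

An oriented line is a pair $\ell=(p,\theta)$ with $\theta\in\Sd$ and $p\in\theta^\perp$, parametrised by $p+t\theta$. The space $\G$ of such lines carries the measure $\mathrm{d}\ell=\mathrm{d}p\de\theta$. The \emph{flux} of $K$ is
\[
\Phi(\ell,t)\coloneqq\iint_{a<t<b}K(p+a\theta,p+b\theta)(b-a)^{d-1}\de a\de b\in[0,+\infty].
\]
For Borel $\psi\ge0$, polar coordinates and Fubini's theorem give
\begin{equation}\label{eq:flux}
\int_\E\int_{[x,y]}\psi(\xi,\theta)\de\mathcal H^1(\xi)\de\mu=\int_\G\int_\R\Phi(\ell,t)\psi(p+t\theta,\theta)\de t\de\ell .
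\end{equation}

\section{Minimality \emph{via} chains}\label{sec:chains}
We first prove, for arbitrary kernels, that \ref{it:chain} implies \ref{it:proj} and \ref{it:mon}, and that each of these implies \ref{it:bal}. Then we construct the chains.

\begin{dfn}\label{stm:bal}
A kernel $K$ is \emph{balanced} if, for a.e.\ $\theta\in\Sd$,
\[
g_\phi(\theta)\coloneqq\int_D\int_0^\infty K(x,x+t\theta)\big(\phi(x+t\theta)-\phi(x)\big)t^{d-1}\de t\de x=0
\]
for all $\phi\in C^1_c(D)$.
\end{dfn}

\begin{rmk}\label{stm:rmkbal}
\begin{enumerate}
\item By \eqref{eq:summ}, for each $U\Subset D$ there is $M_U\in L^1(\Sd)$ such that $|g_\phi|\le\|\phi\|_{C^1}M_U$ for all $\phi\in C^1_c(U)$. By separability, it is therefore enough that $g_\phi=0$ a.e.\ for each fixed $\phi\in C^\infty_c(D)$.
\item The symmetry of $K$ gives
\[
g_\phi(\theta)=-\lim_{r\to0^+}\int_D\phi(x)\int_r^\infty\big(K(x,x+t\theta)-K(x,x-t\theta)\big)t^{d-1}\de t\de x .
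\]
In particular, $g_\phi$ is odd.
\item If $\Phi$ is locally integrable, then $g_\phi(\theta)=\int_{\theta^\perp}\int_\R\Phi(\ell,t)\,\partial_t[\phi(p+t\theta)]\de t\de p$. In this case, $K$ is balanced exactly when $\Phi$ is a.e.\ independent of $t$. For fractional kernels on $\Rd$, however, $\Phi$ is infinite.
\end{enumerate}
\end{rmk}

The first lemma is the calibration argument of \cite{P}, applied to one chain at a time.

\begin{lemma}\label{stm:suff}
A kernel that satisfies \eqref{eq:chain} is projective, and
\begin{equation}\label{eq:cauchy}
\Per_K(E)=\Pi(\{z: z_i\in E\text{ for some }i\})\qquad\text{for all compact convex }E\subset D.
\end{equation}
If also $K>0$ a.e., halfspaces are the only minimisers with their exterior data.
\end{lemma}

\begin{proof}
A chain that meets $E$ enters it once and leaves it once, which gives \eqref{eq:cauchy}.

Let $H=\{x\cdot\hat n>c\}$ and let $v$ be a competitor in $\Omega$. We may assume that $v$ is Borel and equals $\chi_H$ everywhere outside $\Omega$. Along a chain, $v-\chi_H$ has finite support, so its increments add up to zero. Moreover, $\sign(\theta\cdot\hat n)$ is constant along the chain, and $|\Delta\chi_H|=\sign(\theta\cdot\hat n)\Delta\chi_H$. Summing over the bonds of the chain that lie in $\E_\Omega$ and integrating in $\Pi$, we find
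\[
J_K(v;\Omega)=J_K(\chi_H;\Omega)+\frac12\int_\E\big(|\Delta v|-\sign(\theta\cdot\hat n)\Delta v\big)\de\mu .
\]
The last integrand is nonnegative, so $K$ is projective.

If $\phi\in C^1_c(D)$ equals $1$ in $\Omega$, then $\sum|\Delta\phi|\ge2$ along any chain that meets $\Omega$. Hence $J_K(\chi_H;\Omega)\le J_K(\phi;D)<+\infty$. Thus, if $K>0$ a.e.\ and $v$ is a minimiser, $v(x)\le v(y)$ for a.e.\ $(x,y)$ with $x\cdot\hat n<y\cdot\hat n$. For $y\in\Omega\cap H$, the open set $\{x\in D\setminus\overline\Omega: c<x\cdot\hat n<y\cdot\hat n\}$ is nonempty because $d\geq 2$, and $v=1$ on it. So $v=1$ a.e.\ in $\Omega\cap H$. Likewise, $v=0$ a.e.\ in $\Omega\setminus H$.
\end{proof}

\begin{lemma}\label{stm:nec}
A kernel that satisfies \ref{it:proj} or \ref{it:mon} of Theorem \ref{stm:main} is balanced.
\end{lemma}

\begin{proof}
We claim that in both cases
\begin{equation}\label{eq:div}
\int_\E\sign(\theta\cdot\hat n)\Delta\phi\de\mu=0\qquad\text{for all }\hat n\in\Sd,\ \phi\in C^\infty_c(D).
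\end{equation}
By linearity, we may assume that $0\le\phi\le1$.

Suppose that $K$ is projective. Choose an open $\Omega\Subset D$ that contains the support of $\phi$, and $M>1+\sup_\Omega|x|$. Let $u$ be the truncation of $x\cdot\hat n$ at $\pm M$. For $|\eps|\le1$ and $|t|<M$, the set $\{u+\eps\phi>t\}$ coincides with $\{x\cdot\hat n>t\}$ outside $\Omega$. By \eqref{eq:coarea}, $J_K(u+\eps\phi;\Omega)\ge J_K(u;\Omega)$, and both sides are finite by \eqref{eq:summ}. On a.e.\ bond of $\E_\Omega$, $\Delta u$ is nonzero and has the sign of $\theta\cdot\hat n$. Differentiating at $\eps=0$ by dominated convergence, we obtain \eqref{eq:div}.

Suppose instead that \ref{it:mon} holds. For $\delta>0$ let
\[
u(x)\coloneqq x\cdot\hat n+\delta|x|^2+\delta/\dist(x,\partial D),
\]
the last term being absent if $D=\Rd$. This function is uniformly convex, with compact sublevel sets and null level sets. For small $\eps>0$, $u+\eps\phi$ is convex and has smaller sublevel sets. Choose $M$ larger than $u+1$ on the support of $\phi$. By \eqref{eq:coarea} and \ref{it:mon},
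\[
J_K((u\wedge M)+\eps\phi;D)\le J_K(u\wedge M;D)<+\infty .
\]
The right derivative at $\eps=0$ gives $\int\sign(\Delta u)\Delta\phi\de\mu\le0$. We let $\delta\to0^+$ and then replace $\hat n$ with $-\hat n$; this proves \eqref{eq:div}.

In polar coordinates, \eqref{eq:div} reads $\int_{\Sd}\sign(\theta\cdot\hat n)g_\phi(\theta)\de\theta=0$ for all $\hat n$. We conclude by the classical injectivity of Funk's hemispherical transform on odd functions \cite{Gr}, whose proof we recall. By the Funk--Hecke formula, the transform multiplies the spherical harmonics of odd degree $j$ by a positive multiple of
\[
\int_0^1P_j(t)(1-t^2)^{\frac{d-3}2}\de t=\frac{P_j'(0)}{j(j+d-2)}\ne0,
\]
where $P_j$ is the Legendre polynomial of dimension $d$. The odd function $g_\phi\in L^1(\Sd)$ is then orthogonal to all spherical harmonics, so it vanishes.
\end{proof}

We turn to the construction of the chains. It is related to the decomposition of network flows into paths, and to Smirnov's theorem on solenoids \cite{Sm}. The difficulty is that $\mu$ may have infinite mass near the diagonal, so that a sequence of consecutive bonds may converge to a point of $D$. The next lemma, the only one that uses tameness, is what allows us to avoid this.

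\begin{lemma}\label{stm:rough}
Let $K$ be tame and balanced. Let $\phi$ be a bounded Borel function with compact support in $D\times\Sd$. Then
\begin{equation}\label{eq:pm}
\int(\Delta\phi)_+\de\mu=\int(\Delta\phi)_-\de\mu\quad\in[0,+\infty].
\end{equation}
\end{lemma}

\begin{proof}
Since $\phi$ can be replaced with $-\phi$, it suffices to prove ``$\le$'' when the right-hand side is finite. Let $\phi$ vanish for $x$ outside a compact set $A\subset D$, and choose $r>0$ so that $U\coloneqq\{\dist(\cdot,A)<3r\}\Subset D$. For $\eta<r$, let $\phi_\eta\coloneqq j_\eta*\phi$ be a standard mollification in the variable $x$ only.

The functions $\phi_\eta(\cdot,\theta)$ are bounded in $C^1_c(U)$ uniformly in $\theta$. Hence $\Delta\phi_\eta\in L^1(\mu)$, and its integral is zero because $K$ is balanced. Along a sequence $\eta\to0^+$ we have $\Delta\phi_\eta\to\Delta\phi$ a.e., so Fatou's lemma gives
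\[
\int(\Delta\phi)_+\de\mu\le\liminf\int(\Delta\phi_\eta)_+\de\mu=\liminf\int(\Delta\phi_\eta)_-\de\mu .
\]

It remains to pass to the limit in the last integral. On bonds of length at least $r$, dominated convergence applies. The shorter bonds that contribute lie in $U\times U$. For $x\in\Rd$ and $0<|z|<r$, set
\[
R(x,z)\coloneqq\bar K(z)\big(\phi(x+z,z/|z|)-\phi(x,z/|z|)\big)_- .
\]
The lower bound in \eqref{eq:tame} shows that $R$ is integrable. By the upper bound and Jensen's inequality,
\[
\big(K\,(\Delta\phi_\eta)_-\big)(x,x+z)\le\Lambda\,(j_\eta*R)(x,z)+2\|\phi\|_\infty G(x,x+z).
\]
The right-hand side converges in $L^1$, and the generalised dominated convergence theorem concludes the proof.
\end{proof}

Let $Q\Subset D$ be a cube. A \emph{$Q$-flow} is a \emph{finite} positive measure $\nu\le\mu$, concentrated on $\E_Q$, whose images under $e\mapsto e^+$ and $e\mapsto e^-$ agree on $Q\times\Sd$. To measure progress along a line we use
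\[
\beta(x,\theta)\coloneqq\arctan(x\cdot\theta),\qquad\text{which satisfies }0<\Delta\beta\le\pi\wedge|y-x| .
\]

\begin{lemma}\label{stm:flows}
If $K$ is tame and balanced, the restriction of $\mu$ to $\E_Q$ is a countable sum of $Q$-flows.
\end{lemma}

\begin{proof}
We use a max-flow min-cut argument. Let $\mathcal T\coloneqq L^\infty(Q\times\Sd)$, with functions extended by zero. Let $\nu\le\mu$ be a positive measure on $\E_Q$ that satisfies \eqref{eq:pm} for all $\phi\in\mathcal T$, and put $m\coloneqq\int\Delta\beta\de\nu$, which is finite by \eqref{eq:summ}. We claim that there is a $Q$-flow $\nu'\le\nu$ with $\int\Delta\beta\de\nu'\ge m/2$. We may assume that $m>0$.

First,
\begin{equation}\label{eq:cut}
\int(\Delta\beta+\Delta\phi)_+\de\nu\ge m\qquad\text{for all }\phi\in\mathcal T .
\end{equation}
Indeed, if the left-hand side is finite, then $(\Delta\phi)_+$ is integrable. By \eqref{eq:pm}, $\Delta\phi$ is then integrable with zero integral.

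Let $\nu_j$ be the restriction of $\nu$ to the bonds longer than $1/j$. It is a finite measure. On $L^1(\nu_j)$ we define the sublinear functional
\[
N_j(g)\coloneqq\inf_{\phi\in\mathcal T}\int(g+\Delta\phi)_+\de\nu_j .
\]
Suppose that $N_j(\Delta\beta)<m/2$ for all $j$. Truncating $\beta+\phi$ at $\pm\pi/2$ does not increase $(\Delta\beta+\Delta\phi)_+$ and changes nothing outside $Q\times\Sd$. Therefore the decreasing sets
\[
\Big\{\phi\in\mathcal T:\|\phi\|_\infty\le\pi,\ \int(\Delta\beta+\Delta\phi)_+\de\nu_j\le m/2\Big\}
\]
are nonempty. They are weakly$^*$ compact: the integral is the supremum over $0\le f\le1$ of $\int f(\Delta\beta+\Delta\phi)\de\nu_j$, and the images of $f\nu_j$ under $e\mapsto e^\pm$ have $L^1$ densities. By monotone convergence, a common element of these sets contradicts \eqref{eq:cut}.

So $N_j(\Delta\beta)\ge m/2$ for some $j$. The Hahn--Banach theorem provides a linear functional $L\le N_j$ with $L(\Delta\beta)=N_j(\Delta\beta)$. As $L(g)\le\int g_+\de\nu_j$ for all $g$, we have $L(g)=\int fg\de\nu_j$ with $0\le f\le1$. As $N_j(\pm\Delta\phi)=0$, we have $L(\Delta\phi)=0$ for all $\phi\in\mathcal T$. Thus $\nu'\coloneqq f\nu_j$ proves the claim.

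Since $\nu'$ is a $Q$-flow, $\nu-\nu'$ again satisfies \eqref{eq:pm} on $\mathcal T$. By Lemma \ref{stm:rough}, we may start from the restriction of $\mu$ to $\E_Q$ and iterate. The remainders decrease to a measure against which $\Delta\beta>0$ has zero integral, that is, to zero.
\end{proof}

\begin{lemma}\label{stm:shift}
Let $\PP$ be a measure on chains that is invariant under the shift of indices, and whose image under $z\mapsto(z_0,z_1)$ is $\mu$. Then \eqref{eq:chain} holds for some $\Pi$.
\end{lemma}

\begin{proof}
Write $e_i=(z_i,z_{i+1})$. The function $B\coloneqq\sum_i\Delta\beta(e_i)\in(0,\pi]$ is shift invariant. For $\Pi\coloneqq B^{-1}\Delta\beta(e_0)\,\PP$ we obtain
\[
\int\sum_iF(e_i)\de\Pi=\int F(e_0)\sum_i\frac{\Delta\beta(e_{-i})}{B}\de\PP=\int F\de\mu .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{stm:main}]
By Lemmas \ref{stm:suff} and \ref{stm:nec}, it remains to show that \ref{it:bal} implies \ref{it:chain}. We construct a measure as in Lemma \ref{stm:shift}.

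Partition $D$ into a locally finite family of half-open cubes $Q\Subset D$. For each $Q$, Lemma \ref{stm:flows} gives $Q$-flows $f_{Q,n}\mu$, $n\in\mathbb N$, with Borel densities such that $\sum_nf_{Q,n}=\chi_{\E_Q}$. We add a variable that records the flow to which a bond belongs. Let $S\coloneqq\E\times[0,1)$, $\hat\mu\coloneqq\mu\otimes\mathcal L^1$, and
\begin{gather*}
S_{Q,n}\coloneqq\Big\{(e,\tau):\sum_{j<n}f_{Q,j}(e)\le\tau<\sum_{j\le n}f_{Q,j}(e)\Big\},\\
S^\pm_{Q,n}\coloneqq\{(e,\tau)\in S_{Q,n}:e^\pm\in Q\times\Sd\}.
\end{gather*}
For fixed $Q$, the sets $S_{Q,n}$ are disjoint and have finite measure. As $Q$ and $n$ vary, each of the families $\{S^+_{Q,n}\}$ and $\{S^-_{Q,n}\}$ partitions $S$.

By the definition of $Q$-flow, the image of $\hat\mu|_{S^+_{Q,n}}$ under $e^+$ equals the image of $\hat\mu|_{S^-_{Q,n}}$ under $e^-$. We disintegrate both measures over this common image and take products on the fibres. This gives a coupling $\gamma_{Q,n}$ of the two, concentrated on the pairs $((e,\tau),(\tilde e,\tilde\tau))$ with $e^+=\tilde e^-$. Both marginals of $\gamma\coloneqq\sum_{Q,n}\gamma_{Q,n}$ equal $\hat\mu$. Let $\hat\PP$ be the associated stationary Markov measure on $S^\Z$: the state $s_0$ is distributed according to $\hat\mu$, and the forward and backward transition probabilities are the two disintegrations of $\gamma$. It is $\sigma$-finite and shift invariant, and each pair $(s_i,s_{i+1})$ is distributed according to $\gamma$.

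For a.e.\ sequence $s_i=(e_i,\tau_i)$ we have $e_i^+=e_{i+1}^-$ for all $i$. Hence $e_i=(z_i,z_{i+1})$ for a sequence $z$ that is strictly monotone on a line. Suppose that a compact subset of $D$ contains infinitely many $z_i$ with $i\ge0$. Then $z_i$ converges in $D$ as $i\to+\infty$. The cubes are convex and locally finite, so the sequence eventually stays in one cube $Q$. When $z_{i+1}\in Q$, the states $s_i$ and $s_{i+1}$ lie in the same $S_{Q,n}$. Therefore, for some $n$ and $k$, the sequence belongs to
\[
A_k\coloneqq\{s_i\in S_{Q,n}\text{ for all }i\ge k\}.
\]
The sets $A_k$, $k\in\Z$, are nested and have the same finite measure, so they coincide up to null sets. By stationarity, $\int_{A_0}\Delta\beta(e_i)\de\hat\PP$ does not depend on $i$. The sum of these integrals over $i$ is at most $\pi\hat\PP(A_0)<+\infty$, so they vanish. Since $\Delta\beta>0$, all the $A_k$ are null.

The same argument applies as $i\to-\infty$. Thus $z$ is a chain for a.e.\ sequence, and Lemma \ref{stm:shift} applies to the image of $\hat\PP$ under $s\mapsto z$.
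\end{proof}

\begin{rmk}[Balance alone is not sufficient]\label{stm:gap}
On $\Rd$, let $K(x,y)=|y-x|^{-d-1}$ if $y_d/x_d$ or $x_d/y_d$ lies in $(2,3)$, and $K=0$ otherwise. By scaling, the flux along lines that cross $\{x_d=0\}$ equals a fixed finite constant at every point off this hyperplane. So \eqref{eq:summ} holds by \eqref{eq:flux}, and $K$ is balanced by Remark \ref{stm:rmkbal}.

Let $\Omega$ be the unit ball and $H=\{x_d>\delta\}$. By scaling again, $J_K(\chi_H;\Omega)$ stays away from zero as $\delta\to0^+$. Let $v$ equal $\chi_{\{x_d>0\}}$ in $\Omega$ and $\chi_H$ outside. Every bond that contributes to $J_K(v;\Omega)$ meets $\partial\Omega\cap\{0<x_d<3\delta\}$, and the lines that meet this set have measure $O(\delta)$. Hence $J_K(v;\Omega)=O(\delta)$, and $K$ is not projective.
\end{rmk}

\begin{rmk}[Explicit chains]\label{stm:T}
Let $T$ be a Borel bijection of $\E$ that preserves $\mu$, and suppose that each orbit consists of the consecutive bonds of a chain. Then Lemma \ref{stm:shift} applies to the image of $\mu$ under the map that sends a bond to its chain. So the conclusions of Lemma \ref{stm:suff} hold, whether or not $K$ is tame.
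\end{rmk}

\begin{proof}[Proof of Corollary \ref{stm:nil}]
The group law is $x*y=x+y+\frac12\omega(x,y)$, where $\omega$ is the Lie bracket. The substitution $y=x*z$ has unit Jacobian, and $|y-x|\le C|z|$ for bounded $x$, so \eqref{eq:summ} holds. The map $T(x,y)\coloneqq(y,2y-x)$ preserves the Lebesgue measure, $y-x$, and $\omega(x,y)$. It therefore preserves $x^{-1}*y=y-x-\frac12\omega(x,y)$, and Remark \ref{stm:T} applies.
\end{proof}

\section{Radial kernels of projective metrics}\label{sec:rigid}
A \emph{chord} is a nonempty intersection of $D$ with a line. By means of Euclidean arclength we identify it with an interval $(t_-,t_+)$. For two of its points $t<t'$, Hilbert's pseudodistance is
\[
h(t,t')\coloneqq\frac12\log\frac{(t'-t_-)(t_+-t)}{(t-t_-)(t_+-t')}.
\]
Here and below, factors that contain an infinite endpoint are omitted. It is classical that $h$ is continuous on $D\times D$ and satisfies the triangle inequality \cite{Bu}.

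The main step is to solve the balance equation on a single chord.

\begin{lemma}\label{stm:chord}
Assume \ref{it:balls} of Theorem \ref{stm:rigid}, and set $q\coloneqq w^{-2/(d+1)}$. On each chord, $q$ is a positive multiple of $(t-t_-)(t_+-t)$. If the chord is a whole line, $\rho$ is a multiple of the Euclidean distance on it. Otherwise, $h$ is a positive multiple of $\rho$ on it.
\end{lemma}

\begin{proof}
Since $\rho$ is additive along the chord and has compact balls, there is an increasing homeomorphism $f\colon\R\to(t_-,t_+)$ with $\rho(f(a),f(b))=|a-b|$. By Lemma \ref{stm:nec}, the kernels in \ref{it:balls} are balanced. For them, the integral in Theorem \ref{stm:main}\ref{it:bal} converges absolutely and is continuous in $(x,\theta)$, so it vanishes everywhere. This means that, for all $a,r\in\R$,
\begin{equation}\label{eq:V}
V_a(f(a+r))=-V_a(f(a-r)),\quad\text{where }V_a(t)\coloneqq\int_{f(a)}^tw(\tau)|\tau-f(a)|^{d-1}\de\tau .
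\end{equation}

We first show that $f$ is smooth. The function $V_a$ is $C^1$, with positive derivative away from $f(a)$. Being monotone, $f$ is differentiable at some point $b_0$. Using \eqref{eq:V} with $a=(b+b_0)/2$, we see that it is differentiable at every $b$. Put $\psi\coloneqq\big((w\circ f)f'\big)^{1/(d-1)}$. The derivative of \eqref{eq:V} in $r$ yields
\begin{equation}\label{eq:fe}
\psi(a+r)\big(f(a+r)-f(a)\big)=\psi(a-r)\big(f(a)-f(a-r)\big).
\end{equation}
As $f'$ is not identically zero, $\psi$ is everywhere positive. Keeping $a-r$ fixed in \eqref{eq:fe}, we find that $\psi$ is $C^j$ whenever $f$ is. The case $j=0$ shows that $f$ is $C^1$.

Consider the plane curve $\Gamma\coloneqq(\psi,\psi f)$. Equation \eqref{eq:fe} says that
\begin{equation}\label{eq:det}
\det\big(\Gamma(a),\Gamma(a+r)+\Gamma(a-r)\big)=0 .
\end{equation}
Equivalently, $a\mapsto r^{-1}\det(\Gamma(a),\Gamma(a+r))$ is $r$-periodic. As $r\to0$, these functions converge locally uniformly to $\psi^2f'$, which is therefore a constant $c>0$. Now $f'=c\psi^{-2}$, and induction on $j$ shows that $f$ and $\psi$ are smooth. Also, $w\circ f=\psi^{d+1}/c$, so $q\circ f$ is a positive multiple of $f'$.

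The second derivative of \eqref{eq:det} at $r=0$ gives $\Gamma''=\kappa\Gamma$ for a smooth function $\kappa$. The fourth derivative gives
\[
0=\det(\Gamma,\Gamma'''')=2\kappa'\det(\Gamma,\Gamma')=2c\kappa' .
\]
Thus $\kappa$ is constant, and $\kappa\ge0$ because $\psi>0$ on $\R$.

If $\kappa=0$, then $\psi$ is affine and positive, hence constant. So $f$ is affine, the chord is a whole line, and $q$ is constant on it. If $\kappa=\lambda^2$ with $\lambda>0$, both $\psi$ and $\psi f$ are linear combinations of $e^{\pm\lambda a}$. Then $f$ is a nonconstant M\"obius function of $e^{2\lambda a}$, the chord is not a whole line, and
\[
e^{2\lambda a}=C\,\frac{f(a)-t_-}{t_+-f(a)}
\]
for some $C>0$. It follows that $h=\lambda\rho$ on the chord, and that $f'$ is a positive multiple of $(f-t_-)(t_+-f)$.
\end{proof}

It remains to compare different chords. This part is in the spirit of Busemann's characterisations of Minkowski and Hilbert geometries \cite{Bu}.

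\begin{proof}[Proof of Theorem \ref{stm:rigid}]
Assume \ref{it:model}, and let $\sigma_y$ be the geodesic reflection in the point $y$. It preserves $\rho$ and $w\de x$. Hence Remark \ref{stm:T} applies to $T(x,y)\coloneqq(y,\sigma_yx)$, and \ref{it:all} follows. Clearly \ref{it:all} implies \ref{it:balls}. We now assume \ref{it:balls}.

Suppose that $D=\Rd$. By Lemma \ref{stm:chord}, $w$ is constant, and for all $x,y,v\in\Rd$ and $N>0$,
\[
\Big|\rho(x,x+v)-\rho\Big(y,y+v+\frac{x-y}N\Big)\Big|=\frac{|\rho(x,x+Nv)-\rho(y,x+Nv)|}N\le\frac{\rho(x,y)}N .
\]
Letting $N\to+\infty$, we see that $\rho$ is translation invariant. It is also homogeneous, so it comes from a norm.

Suppose that $D\ne\Rd$. The ratio $\lambda\coloneqq h/\rho$ is continuous on the connected set $\E$, and $\lambda(x,y)$ depends only on the chord through $x$ and $y$. It vanishes exactly on whole lines. We claim that it is constant.

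Say that two chords \emph{share an end} if they have a common endpoint in $\partial D$, or if they contain half-lines with the same direction. Take $x$ in the first chord and $y$ in the second, and let $z$ tend to the common end along the first. Then $\rho(x,z)\to+\infty$, while $\rho(y,z)-\rho(x,z)$ and $h(y,z)-h(x,z)$ stay bounded. So $\lambda(y,z)$ tends to the value of $\lambda$ on the first chord. By continuity, it also tends to the value on the second. Thus the two values agree. In particular, all chords with endpoint $p\in\partial D$ have the same value $\lambda_p$.

Fix $x\in D$ and let $p,p'\in\partial D$ satisfy $|p-p'|<\dist(x,\partial D)$. Consider the chord from $p$ through $x$. If it has a second endpoint $p''$, write $x=(1-t)p+tp''$. Then $(1-t)p'+tp''\in D$, so $p'$ and $p''$ are the endpoints of a chord. If instead it is a half-line, its translate by $p'-p$ meets $D$ and is a chord as well. In both cases $\lambda_p=\lambda_{p'}$. Hence $\lambda$ takes countably many values, and the claim follows.

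Consequently, $\rho$ is a multiple of $h$ and $D$ contains no line. By Lemma \ref{stm:chord}, $q$ is a concave polynomial of degree at most two on every chord. Lagrange interpolation in each variable shows that $q$ is a polynomial on each cube in $D$. It is therefore a concave polynomial of degree at most two on $D$. It vanishes on $\partial D$, so $D=\{q>0\}$. Since this set contains no line, in suitable affine coordinates
\[
q=C(1-|x|^2)\qquad\text{or}\qquad q=x_d-x_1^2-\dots-x_{d-1}^2 .
\]
In both cases $h$ is the hyperbolic distance, and $q^{-(d+1)/2}\de x$ is a multiple of the hyperbolic volume.
\end{proof}

\section{$\Gamma$-limits of projective energies}\label{sec:gamma}
Let $D=\Rd$. Fix $\Lambda\ge1$ and an even Borel function $\bar K\ge0$ with $0<\int\bar K(z)|z|\de z<+\infty$. We consider projective kernels $K_\eps$ such that
\begin{equation}\label{eq:bounds}
\frac1{\eps^{d+1}}\bar K\Big(\frac{y-x}\eps\Big)\le K_\eps(x,y)\le\frac\Lambda{\eps^{d+1}}\bar K\Big(\frac{y-x}\eps\Big).
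\end{equation}
They are tame, and their fluxes satisfy
\[
\bar\Phi\le\Phi_\eps\le\Lambda\bar\Phi,\qquad\text{where }\bar\Phi(\theta)\coloneqq\int_0^\infty\bar K(t\theta)t^d\de t\ \in L^1(\Sd).
\]
By Lemma \ref{stm:nec} and Remark \ref{stm:rmkbal}, for a.e.\ line $\Phi_\eps(\ell,\cdot)$ is a.e.\ equal to a constant $\Phi_\eps(\ell)$. By Fatou's lemma, it nowhere exceeds this constant. The bounds above also show that $\{\Phi_\eps\}$ is weakly precompact in $L^1_{\mathrm{loc}}(\G)$.

For a function $\Phi$ on $\G$ with $\bar\Phi\le\Phi\le\Lambda\bar\Phi$, we define the Crofton functional
\[
J^\Phi(u;\Omega)\coloneqq\frac12\int_\G\Phi(\ell)\,|\D u_\ell|(\Omega\cap\ell)\de\ell ,
\]
where $u_\ell$ is the restriction of $u$ to $\ell$ and $|\D u_\ell|$ is its essential variation. We use the slicing theorem \cite[Theorem 3.103]{AFP}: the variation of a function in a given direction is the integral of the variations of its slices. In particular, $J^\Phi(u;\Omega)$ is comparable with $|\D u|(\Omega)$.

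\begin{thm}\label{stm:gamma}
Let $\Omega$ be a bounded open set with Lipschitz boundary. Suppose that $\Phi_\eps\rightharpoonup\Phi$ in $L^1_{\mathrm{loc}}(\G)$ along a sequence $\eps\to0^+$. Then $J_{K_\eps}(\,\cdot\,;\Omega)$ $\Gamma$-converges to $J^\Phi(\,\cdot\,;\Omega)$ on measurable functions $\Rd\to[0,1]$, with respect to $L^1_{\mathrm{loc}}(\Rd)$-convergence.

Every Borel $\Phi$ that does not depend on the orientation and satisfies $\bar\Phi\le\Phi\le\Lambda\bar\Phi$ arises in this way.
\end{thm}

The case $\Lambda=1$ is the limit theorem of \cite{P}; see also Ponce \cite{Po}. In general, the weak limit of the fluxes determines the $\Gamma$-limit, and no cell problem appears.

\begin{proof}
We start with the lower limit inequality. Let $u_\eps\to u$ have finite energies, and let $\psi\in C^1_c(\Omega\times\Sd)$ with $|\psi|\le1$. Both terms on the right of
\[
\Delta(\psi u_\eps)=\psi(e^+)\Delta u_\eps+u_\eps(x)\Delta\psi
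\]
are integrable for $\mu_\eps\coloneqq K_\eps\de x\de y$. By Lemma \ref{stm:rough}, their sum has zero integral. Hence
\[
2J_{K_\eps}(u_\eps;\Omega)\ge\int u_\eps(x)\Delta\psi\de\mu_\eps=\int\int_{[x,y]}u_\eps(x)\,\theta\cdot\nabla_\xi\psi(\xi,\theta)\de\mathcal H^1(\xi)\de\mu_\eps .
\]
By \eqref{eq:bounds}, replacing $u_\eps(x)$ with $u(\xi)$ produces an error of at most
\[
\Lambda\|\nabla_\xi\psi\|_\infty\int_{\Rd}\bar K(z)|z|\int_0^1\int_\Omega|u_\eps(\xi-\eps\tau z)-u(\xi)|\de\xi\de\tau\de z ,
\]
which tends to zero by dominated convergence. From \eqref{eq:flux} and the weak convergence of $\Phi_\eps$ we get
\[
\liminf 2J_{K_\eps}(u_\eps;\Omega)\ge\int_\G\int_\R\Phi(\ell)\,u(p+t\theta)\,\partial_t[\psi(p+t\theta,\theta)]\de t\de\ell .
\]
By the slicing theorem, applied to $\Phi u$ in the variables $(\ell,t)$, the supremum of the right-hand side over $\psi$ is $2J^\Phi(u;\Omega)$.

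For the upper limit inequality we may assume that $u\in\mathrm{BV}(\Omega)$. Extend $u|_\Omega$ to $\tilde u\in\mathrm{BV}(\Rd;[0,1])$ with $|\D\tilde u|(\partial\Omega)=0$ \cite[Proposition 3.21]{AFP}. Let $\Omega^\eta$ be the open $\eta$-neighbourhood of $\Omega$, and let $u^\eta$ equal $\tilde u$ in $\Omega^\eta$ and $u$ elsewhere. The bonds of $\E_\Omega$ of length at least $\eta$ have $\mu_\eps$-measure at most
\[
\frac{2\Lambda\mathcal L^d(\Omega)}\eta\int_{|z|\ge\eta/\eps}\bar K(z)|z|\de z=o(1).
\]
For a.e.\ shorter bond of $\E_\Omega$, the segment lies in $\Omega^\eta$, and $|\Delta u^\eta|$ is at most the variation of $\tilde u_\ell$ on the open segment. Fubini's theorem gives
\[
J_{K_\eps}(u^\eta;\Omega)\le J^{\Phi_\eps}(\tilde u;\Omega^\eta)+o(1).
\]
The function $\ell\mapsto|\D\tilde u_\ell|(\Omega^\eta\cap\ell)$ has bounded support, and its product with $\bar\Phi$ is integrable. By truncating it, we see that the right-hand side tends to
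\[
J^\Phi(\tilde u;\Omega^\eta)\le J^\Phi(u;\Omega)+C|\D\tilde u|(\Omega^\eta\setminus\Omega).
\]
As $\eta\to0^+$, the last term vanishes and $u^\eta\to u$. A diagonal argument yields a recovery sequence.

Finally, given $\Phi$, multiply the left-hand side of \eqref{eq:bounds} by the value of $\Phi/\bar\Phi$ on the line through $x$ and $y$, taking this ratio to be $1$ where it is undefined. The resulting kernel has flux $\Phi$. It is invariant under $(x,y)\mapsto(y,2y-x)$, so it is projective by Remark \ref{stm:T}.
\end{proof}

\begin{rmk}[The limit anisotropies]
At a.e.\ point $x$, the integrand of $J^\Phi$ is the norm
\[
\hat n\mapsto\frac12\int_{\Sd}\Phi(x+\R\theta)\,|\theta\cdot\hat n|\de\theta ,
\]
which is the support function of a zonoid. For $d\ge3$ there are smooth norms that are not of this form \cite{Gr}. Halfspaces minimise the corresponding local perimeters, but these perimeters are not $\Gamma$-limits of projective energies that satisfy \eqref{eq:bounds}.
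\end{rmk}

\end{document}
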